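# Least Squares Regression under Arbitrary Double Censoring: Consistency, Minimax Rates and the Limit of Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a regression function from a bounded, doubly censored response when the censoring variables are independent of the regression pair and have an arbitrary, unknown law. We construct a least squares estimator and prove an oracle inequality with absolute constants, without positivity or continuity assumptions. The estimator is strongly consistent under a condition on the censoring law that is necessary for any method. We then determine the minimax rate over Hölder classes for every censoring law. One estimator can attain all these rates, up to logarithms, if and only if the smoothness does not exceed the dimension.

**Keywords:** Regression function, least squares, double censoring, minimax rate, adaptation.

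**Contents.** 1. Introduction. 2. Framework of the Study. 3. Least Squares Estimation. 4. Consistency of the Estimator. 5. Optimality Study. 6. Conclusion.

## 1. Introduction

Nonparametric regression describes how a response depends on covariates without fixing the form of the dependence. For a pair $(X,Y)$, the target is
$$\mathcal R(x)=\mathbb E(Y\mid X=x).$$
With complete data, Stone [17] found in 1982 the optimal rate $n^{-2s/(2s+d)}$ for smoothness $s$ in dimension $d$. Györfi et al. [3] gave a general account of least squares estimators in 2002.

Lifetimes and similar responses are often only partly observed. For right censoring, Koul, Susarla and Van Ryzin [7] proposed synthetic responses in 1981. This approach was developed for nonparametric regression by, among others, Kohler, Máthé and Pintér [6] in 2002 and Rubin and van der Laan [16] in 2007.

Under double censoring, the response is seen only when it falls in a random window $(L,R]$. Turnbull [19] introduced a self-consistent estimator of its law in 1974, which was analysed by Gu and Zhang [2] and by Mykland and Ren [12]. Zhang and Li [22] and Ren and Gu [14] treated linear regression. Kebabi, Laroussi and Messaci [5] studied nonparametric least squares in the related twice censored model.

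The closest work is that of Laroussi and Boustila [8]. Their Theorem 4.1 gives strong consistency of least squares with Turnbull weights over classes of Vapnik–Chervonenkis (VC) dimension $o(n)$. It assumes continuous laws and a positive lower bound on $\mathbb P(L<y\le R)$, and it gives no rate.

The present paper improves that theorem in three ways.

- Theorem 4.1 is a finite-sample oracle inequality for **every** censoring law, including laws under which no response is ever observed exactly.
- Corollary 4.3 replaces positivity by a **necessary and sufficient** condition for consistency.
- Theorems 5.1 and 5.2 give the **minimax rate for each censoring law**. Adaptation to an unknown law is possible up to logarithms when $s\le d$, and costs a power of $n$ when $s>d$.

To our knowledge, none of these results was available for this model.

Several tools are borrowed. The duality between bias–variance bounds and two-point lower bounds is due to Donoho and Liu [1], Juditsky and Nemirovski [4], and Polyanskiy and Wu [13], who treat scalar functionals under a known observation mechanism. Median-of-means least squares comes from Lugosi and Mendelson [10] and Lecué and Lerasle [9]. The cost of an unknown observation mechanism was emphasized by Robins and Ritov [15], and our moment matching argument is of the type used in [11, 21]. The main new ingredient is a maximum principle for the double censoring equations, which takes the place of positivity.

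## 2. Framework of the Study

Let $X\in\mathbb R^d$ have law $\mu$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. We observe $2n$ independent copies, $n\ge3$, of $(X,Z,A)$, where
$$Z=\max(L,\min(Y,R)),\qquad A=\begin{cases}0&\text{if }L<Y\le R,\\1&\text{if }Y>R,\\2&\text{if }Y\le L.\end{cases}$$
The assumptions are the following.

- **Order of bounds:** $L\le R$.
- **Bounded response:** $0\le Y\le1$, as in [8] after rescaling.
- **Independent censoring:** $(L,R)$ is independent of $(X,Y)$.

Atoms and ties are allowed. Clipping to $[-1,1]$ loses no information about $(X,Y)$, so we take $-1\le L\le R\le1$.

The paper [8] lists only independence of $Y$ and $(L,R)$ given $X$. Its proof, however, uses $\mathbb P(A=0\mid X,Y)=K(Y)$, with $K$ defined below, and its conclusion can fail otherwise. For example, let $X$ be a fair coin independent of $Y$, and censor only units with $X=1$. The weighted fit at $X=0$ then tends to $\mathbb E[Y/K(Y)]/\mathbb E[1/K(Y)]$, which in general differs from $\mathbb EY$.

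Throughout, $C,c>0$ and the constants in $O(\cdot)$ are absolute unless stated otherwise, and $0/0=0$. A measure and its distribution function share a symbol. Let $F$ be the law of $Y$ and $S=1-F$. Let $G$ be the law of $(L,R)$, with marginals $G_L,G_R$, and put
$$K(y)=\mathbb P(L<y\le R),\qquad \nu=(G_L+G_R)|_{[0,1)}.$$
The function $K$ is left-continuous. The measures $Q_a=\mathbb P(Z\in\cdot\,,A=a)$ satisfy $dQ_a=\xi_a\,d\pi_a$, where
$$(\xi_0,\pi_0)=(K,F),\qquad(\xi_1,\pi_1)=(S,G_R),\qquad(\xi_2,\pi_2)=(F,G_L).$$

Two quantities describe the censoring law. The first measures the information it leaves. For $\varepsilon>0$, let $\omega_G(\varepsilon)$ be the infimum of the $\rho>0$ for which some function $\Phi(y)=c_0+\int_{[0,y)}\varphi\,d\nu$, with $c_0\in\mathbb R$, satisfies
$$\|\varphi\|_{L^2(\nu)}\le\frac\rho\varepsilon,\qquad |y-\Phi(y)|\le\rho\Big(1+\frac{\sqrt{K(y)}}{\varepsilon}\Big)\quad(0\le y\le1).\tag{2.1}$$
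Censored observations will estimate $\Phi(Y)$, and exact observations will estimate $Y-\Phi(Y)$. For $t\ge1$,
$$\omega_G(\varepsilon)\le\omega_G(t\varepsilon)\le t\,\omega_G(\varepsilon),\qquad \frac{\varepsilon}{2\varepsilon+4}\le\omega_G(\varepsilon)\le\frac12.\tag{2.2}$$
The first two inequalities follow from the definition, and the last from $\Phi=1/2$. The third follows from $1\le|\Phi(0)|+|\Phi(1)-\Phi(0)|+|1-\Phi(1)|\le2\rho+4\rho/\varepsilon$.

The second quantity bounds the cost of not knowing $G$. For an integer $k\ge1$, let $h_G(k)$ be the infimum of the $h>0$ for which $[0,1]$ can be cut into at most $k$ intervals, each with interior $I$ satisfying
$$|I|\le h\qquad\text{or}\qquad\nu(I)\le k\inf_IK .$$
Always $h_G(k)\le1/k$. If $K\ge b>0$ on $[0,1]$, cutting at quantiles of $\nu$ gives $h_G(k)=0$ for $k^2\ge2/b$. Finally, set
$$\Omega_G(D)=\inf_{k\ge1}\Big\{\omega_G\Big(\sqrt{\frac{D+k\log^2n}{n}}\Big)+h_G(k)\Big\}.$$
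This function is nondecreasing, and $\Omega_G(tD)\le\sqrt t\,\Omega_G(D)$ for $t\ge1$.

## 3. Least Squares Estimation

The first $n$ observations select a synthetic response, and the other $n$ fit the regression.

**Laws compatible with the data.** Let $\hat Q_a$ be the empirical version of $Q_a$ from the first half. Put $\eta^2=C_0\log n/n$, where $C_0\ge2$ is a large absolute constant. Let $\mathcal C_n$ be the set of all pairs $(F,G)$ such that, for $a=0,1,2$,
$$|\hat Q_a\psi-Q_a\psi|\le Q_a\psi^2+\eta^2\quad\text{for all }\ \psi=\frac{\mathbb 1_J}{1+(\alpha\xi_a+\beta)_+},\tag{3.1}$$
where $J$ is any interval and $|\alpha|,|\beta|\le3n$. Here $Q_a$ and $\xi_a$ are computed from the candidate pair.

**Synthetic responses.** Let $T$ be a Borel function of $(Z,A)$ and $m\ge1$ an integer. Call $(T,m)$ *$\rho$-accurate* for $(F,G)$ if $m\rho^2\ge1$ and some Borel function $T^*$ of $(Y,Z,A)$ satisfies, under $(F,G)$,
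$$\mathbb P(T^*\ne T)\le\frac1{16m},\qquad \operatorname{Var}(T^*\mid Y)\le m\rho^2,\qquad \mathbb E\Big(\mathbb E[T^*\mid Y]-\frac{\lfloor nY\rfloor}n\Big)^2\le\rho^2.\tag{3.2}$$

For $1\le D\le n/16$, let $\hat\rho(D)$ be the least $\rho\in\{1/n,2/n,\dots,1\}$ for which one pair $(T,m)$, with $m\le n/(16D)$, is $\rho$-accurate for every member of $\mathcal C_n$. Choose such a pair. It exists because $(0,1)$ is always $1$-accurate.

The choice can be made measurably. The definitions are equivariant under increasing homeomorphisms of $[-1,1]$ fixing $0,1/n,\dots,1$. The labelled data have finitely many order types relative to these points and $-1$. Choose once for each type, and transport the choice by a piecewise linear map.

**The estimator.** Let $\mathcal N$ be a finite class of $[0,1]$-valued functions and let $D\ge\max(1,\log|\mathcal N|)$. Both may depend on the first half. Form $\lfloor n/m\rfloor$ disjoint blocks of size $m$ from the second half. Let $\Gamma(f,g)$ be the median of the block averages of
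$$\big(T(Z_i,A_i)-f(X_i)\big)^2-\big(T(Z_i,A_i)-g(X_i)\big)^2,$$
and define
$$\mathcal R_n\in\arg\min_{f\in\mathcal N}\ \max_{g\in\mathcal N}\Gamma(f,g).\tag{3.3}$$
If $D>n/16$, put $\hat\rho(D)=1$ and $\mathcal R_n=0$.

Now let $\mathcal F_n$ be a class whose subgraphs have VC dimension at most $\mathcal V_n$, where $2\le\mathcal V_n\le n$. We take it countable; a pointwise separable class can be replaced by a countable dense subclass. Let $\mathbb T$ denote truncation to $[0,1]$. In Section 4, $\mathcal N$ is a maximal $\sqrt{\mathcal V_n/n}$-separated subset of $\mathbb T\mathcal F_n$ for the empirical $L^2$ norm $\|\cdot\|_n$ of the first half, and $D=\log|\mathcal N|+2\log n$.

## 4. Consistency of the Estimator

### 4.1. Result and proof

**Theorem 4.1.** *Put $D_n=\mathcal V_n\log(en/\mathcal V_n)$. For every law of $(X,Y)$ and every $G$ as in Section 2, with probability at least $1-3n^{-2}$,*
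$$\int|\mathcal R_n(x)-\mathcal R(x)|^2\mu(dx)\le C\inf_{f\in\mathcal F_n}\|\mathbb Tf-\mathcal R\|^2+C\,\Omega_G(D_n)^2 .$$
*In particular, if $K\ge b>0$ on $[0,1]$, the last term is at most $C(D_n+b^{-1/2}\log^2n)/(nb)$.*

**Proof.** There are six steps. The first five show that $\hat\rho(D)\le C\Omega_G(D)$ with high probability.

**First step: the true pair belongs to $\mathcal C_n$ with probability at least $1-n^{-2}$.**

Round $\alpha,\beta$ to multiples of $1/n$. Bracket intervals using $O(n)$ points whose open gaps have $Q_a$-mass at most $1/n$. This covers the functions in (3.1) by $O(n^6)$ brackets $0\le\psi^-\le\psi^+\le1$ with $Q_a(\psi^+-\psi^-)\le C/n$.

By Bernstein's inequality, each bracket endpoint satisfies $|\hat Q_a\psi-Q_a\psi|\le Q_a\psi^2+2x/n$ with probability at least $1-2e^{-x}$. A union bound with $x=C\log n$ proves the claim when $C_0$ is large.

**Second step: comparison of two members of $\mathcal C_n$ on an interval.**

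Let $(F,G)$ and $(F',G')$ belong to $\mathcal C_n$. Primes refer to the second pair, and bars denote sums, as in $\bar F=F+F'$. Put $e_a=\xi_a'-\xi_a$.

Fix $a$ and omit it from the notation. For an interval $J$ and $r\ge1/n$, let
$$o=\operatorname{osc}_Je,\qquad \psi=\frac{r\mathbb 1_J}{\bar\xi+r},\qquad w=\int_J\frac{d\bar\pi}{\bar\xi+r}.$$
Define $\psi_1$ and $\psi_2$ by replacing $\bar\xi$ in $\psi$ with $2\xi+\sup_Je$ and $2\xi'-\inf_Je+o$, respectively. These are test functions in (3.1) for the first and second pair. On $J$,
$$\bar\xi\le2\xi+\sup_Je\le2\xi'-\inf_Je+o\le\bar\xi+2o .$$
Hence $\psi_2\le\psi_1\le\psi$ and $Q'(\psi-\psi_2)\le2orw$. Also $\bar Q\psi^2\le r^2w$. Apply (3.1) to both sides of $\hat Q\psi_2\le\hat Q\psi_1$, and then exchange the two pairs. This gives
$$|Q'\psi-Q\psi|\le(r^2+2or)w+2\eta^2.\tag{4.1}$$

We next remove atoms by the usual device of stretching the line. Replace each atom $t$ of $\bar\pi_0+\bar\pi_1+\bar\pi_2$ by three consecutive segments, with finite total length over all atoms. Spread the masses at $t$ uniformly: those of $F,F'$ on the first segment, those of $G_L,G_L'$ on the second, and those of $G_R,G_R'$ on the third.

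All six distribution functions are now continuous on a compact interval, with $K=G_L-G_R\ge0$ and likewise for $K'$. On the segment carrying $\pi_a$, the functions $\xi_a,\xi_a'$ keep their original values at $t$. For fixed $a$, a stretched interval therefore acts as an ordinary interval whose end atoms are counted fractionally. This is a mixture of ordinary intervals on which $e_a$ has no larger oscillation, so (4.1) remains true by averaging. Until the end of the fourth step, $J$ denotes a closed interval of the stretched line.

If $\bar\pi_a(J)>0$, define $r_a=r_a(J)>0$ and $w_a(J)$ by
$$\int_J\frac{r_a^2\,d\bar\pi_a}{\bar\xi_a+r_a}=\eta^2,\qquad w_a(J)=\frac{\eta^2}{r_a^2}.\tag{4.2}$$
Otherwise put $w_a(J)=0$. The integral increases strictly from $0$ to $\infty$ with $r_a$, and $r_a\ge\eta^2/\bar\pi_a(J)\ge1/n$. Thus $w_a(J)$ increases with $J$, is continuous in its endpoints, and satisfies
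$$w_a(J)\le\frac{\bar\pi_a(J)}{\inf_J\bar\xi_a+\eta^2/\bar\pi_a(J)}.\tag{4.3}$$

The relation $dQ=\xi\,d\pi$ gives
$$(\bar\xi+r)\,d(\pi'-\pi)=2\,d(Q'-Q)-e\,d\bar\pi+r\,d(\pi'-\pi).$$
Divide by $\bar\xi+r$, integrate over $J$, and use (4.1) with $r=r_a$. For every $x\in J$,
$$\big|(\pi_a'-\pi_a)(J)+e_a(x)w_a(J)\big|\le5w_a(J)\operatorname{osc}_Je_a+7\eta\sqrt{w_a(J)}.\tag{4.4}$$

**Third step: a maximum principle.**

Write $u=F'-F$ and $\Delta=K'-K$, so that $e_0=\Delta$, $e_1=-u$ and $e_2=u$. For $J=[s,t]$, put
$$w=w_0(J),\quad v=w_1(J)+w_2(J),\quad g=\sqrt{vw},\quad M=\sqrt v\sup_J|u|+\sqrt w\sup_J|\Delta|.$$
We claim that, for a small absolute constant $\gamma>0$,
$$g\le\gamma\quad\Longrightarrow\quad M\le C\eta.\tag{4.5}$$

Applying (4.4) to the subintervals of $J$ gives
$$\operatorname{osc}_Ju\le C\sqrt w\,(M+\eta),\qquad\operatorname{osc}_J\Delta\le C\sqrt v\,(M+\eta).\tag{4.6}$$
Substitute these bounds into (4.4). For $g\le1$,
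$$u(t)-u(s)=-w\Delta(s)+O\big(\sqrt w\,(gM+\eta)\big),$$
$$\Delta(t)-\Delta(s)=-v\,u(s)+O\big(\sqrt v\,(gM+\eta)\big).$$
The continuous function $W=-u\Delta$ therefore satisfies
$$W(t)-W(s)=v\,u(s)^2+w\Delta(s)^2+O(gM^2+\eta M+\eta^2).$$
By (4.6), we also have $M\le\sqrt v\,|u(s)|+\sqrt w\,|\Delta(s)|+Cg(M+\eta)$. Hence, if $\gamma$ is small and $g\le\gamma$,
$$W(t)-W(s)\ge M^2/4-C\eta^2.\tag{4.7}$$

Let $s$ maximize $W$. Increase $t$ from $s$ until $g=\gamma$ or $t$ reaches the right end of the line. Then (4.7) gives $M\le C\eta$. In the first case, $W(s)\le M^2/\gamma$. In the second, $u(t)=0$, so (4.6) gives $|u(s)|\le C\eta\sqrt w$ and $W(s)\le C\eta M$. In both cases $\max W\le C\eta^2$.

Starting at a minimizer of $W$ and moving left gives $\min W\ge-C\eta^2$ in the same way. Thus $|W|\le C\eta^2$ everywhere, and (4.7) proves (4.5).

Call $J$ *good* if $g\le\gamma$. Subintervals of good intervals are good. By (4.4) and (4.5), a good interval with $\bar\pi_a(J)>0$ satisfies
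$$\sup_J|e_a|\le Cr_a(J),\qquad|(\pi_a'-\pi_a)(J)|\le C\eta\sqrt{w_a(J)}.\tag{4.8}$$

**Fourth step: comparison of the two censoring mechanisms.**

Let $k\ge1$ and $n\varepsilon^2\ge k\log^2n$. Call an open interval $I\subset(0,1)$ of the original line *tame* if
$$\nu(I)\le k\big(\inf_IK+\varepsilon^2\big).$$
Open subintervals of tame intervals are tame. Let $\mathcal P$ consist of $O(k)$ disjoint subsets of $[0,1]$, each a point or a tame interval. For $I\in\mathcal P$, let $p_{a,I}(y)=\mathbb P_G(A=a,Z\in I\mid Y=y)$, that is,
$$p_{0,I}(y)=K(y)\mathbb 1_I(y),\quad p_{1,I}(y)=G_R(I\cap[0,y)),\quad p_{2,I}(y)=G_L(I\cap[y,1]).$$
We claim that
$$\int H\,dF'\le C\varepsilon^2,\qquad\text{where}\quad H=\sum_{a,I}\frac{(p'_{a,I}-p_{a,I})^2}{p'_{a,I}+p_{a,I}}.\tag{4.9}$$
Stretching does not change this integral. On a stretched open interval $I$, the function $K$ is still at least $\inf_IK$, because at each atom it first rises and then falls.

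The measure
$$d\Lambda=\frac{d\bar F}{\bar F+\eta^2}+\frac{d\bar F}{\bar S+\eta^2}$$
has total mass $O(\log n)$. Fix a small absolute $c_1\le1$. With $O(\log n+\varepsilon^2/\eta^2)$ cuts, arrange that each piece $J=[s,t]$ has $\Lambda(J)\le c_1$ and $\bar F(J)\le\eta^2/\varepsilon^2$. For any interval with these properties, put
$$q_1=\bar S(t)+\eta^2,\qquad q_2=\bar F(s)+\eta^2,\qquad q=\min(q_1,q_2).$$
Then $\bar F(J)/q\le\exp(\Lambda(J))-1\le2\Lambda(J)$. By (4.3),
$$w_a(J')\le2\bar\pi_a(J')/q_a\qquad(a=1,2,\ J'\subset J).\tag{4.10}$$

We now subdivide the members of $\mathcal P$ into good intervals. A stretched point splits into a part with $v=0$ and a part with $w=0$, both good. In each piece of a tame interval $I$, cut off successive intervals with $g=\gamma$ for as long as possible, leaving a good remainder.

Consider one such interval $J$ with $g=\gamma$. For $a=1,2$, (4.8) and (4.10) give $\bar\pi_a(J)\le2\pi_a(J)+C\eta\sqrt{\bar\pi_a(J)/q_a}$. Hence $\bar\pi_a(J)\le4\pi_a(J)+C\eta^2/q_a$. Together with (4.3), this yields
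$$v\le C\Big(\frac{\nu(J)}q+\frac{\eta^2}{q^2}\Big),\qquad w\le\min\Big\{\frac{\bar F(J)}{\inf_IK+\varepsilon^2},\frac{\bar F(J)^2}{\eta^2}\Big\}.$$
With $x_J=\nu(J)/(\inf_IK+\varepsilon^2)$, it follows that
$$\gamma^2\le Cx_J\Lambda(J)+C\Lambda(J)^2 .$$
If $c_1$ is small enough, then $x_J\Lambda(J)\ge c$. Tameness gives $\sum x_J\le Ck^2$, so by Cauchy–Schwarz there are at most $Ck\sqrt{\log n}$ such intervals. The total number $N$ of good intervals thus satisfies
$$N\eta^2\le C\big(k\sqrt{\log n}+\log n+\varepsilon^2/\eta^2\big)\eta^2\le C\varepsilon^2 .$$

By Cauchy–Schwarz, subdividing the sets $I$ can only increase $H$. It remains to show that each good interval $J=[s,t]$ contributes $O(\eta^2)$ to $\int H\,dF'$.

- For $a=0$, we have $|\Delta|\le\min(\bar K,Cr_0)$. Thus $\Delta^2/\bar K\le Cr_0^2/(\bar K+r_0)$, and (4.2) applies.
- For $a=2$, apply (4.8) and (4.10) to $J\cap[y,\infty)$. The term is at most $C\eta^2/q_2$ and vanishes for $y>t$, while $F'(t)\le3q_2$.
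- For $a=1$, the term is likewise at most $C\eta^2/q_1$ and vanishes for $y<s$, while $S'(s)\le3q_1$.

This proves (4.9).

**Fifth step: if the true pair belongs to $\mathcal C_n$, then**
$$\hat\rho(D)\le C\,\Omega_G(D)\qquad\text{for all }D\ge1.\tag{4.11}$$

Fix $k$, and put
$$\varepsilon^2=\frac{D+k\log^2n}n,\quad\delta=2\big(\omega_G(\varepsilon)+h_G(k)\big),\quad\lambda=\frac\delta\varepsilon,\quad\ell(y)=\lambda\sqrt{K(y)+\varepsilon^2}\ge\delta .$$
We must show that $\hat\rho(D)\le C\delta$. By (2.2), we may assume that $\varepsilon$ is below a small absolute constant, and then $\delta\ge c\varepsilon$.

By (2.1), there is $\Phi$ with $\|\varphi\|_{L^2(\nu)}\le\lambda$ and $|y-\Phi(y)|\le2\ell(y)$. Cut $[0,1]$ into at most $k$ intervals whose interiors are tame or have length at most $\delta$. We modify $\Phi$ so that only observations in tame intervals or at cut points are needed.

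Let $(s,t)$ be an interval of this subdivision that is not tame. Let $(s,s')$ and $(t',t)$ be its largest tame initial and final segments. They exist by monotone limits and are nonempty since $\varepsilon>0$. If $s'\ge t'$, cutting at $s'$ leaves two tame intervals.

Otherwise, declare $(s',t')$ *discarded*, and put $B=(s,s']$ and $B'=[t',t)$. Intervals slightly larger than the two segments are not tame. Passing to the limit in this fact gives $x\in B\cup\{s'+\}$ and $x'\in B'$ such that
$$\ell(x)\le2\inf_B\ell,\qquad\ell(x)^2\le4\lambda^2\nu(B)/k,$$
and likewise for $x',B'$. Here $s'+$ denotes a right limit, and $[s'+,x')$ means $(s',x')$.

Set $\varphi$ to zero on $[x,x')$, and then add
$$\frac{s-\Phi(x)}{\nu(B)}\mathbb 1_B+\frac{\Phi(x')-s}{\nu(B')}\mathbb 1_{B'} .$$
The integral over $(s,t)$ is unchanged, and the new $\Phi$ equals $s$ on $(s',t')$. Since $|s-\Phi(x)|\le3\ell(x)$, and similarly at $x'$, the added function has squared norm $O(\lambda^2/k)$.

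At $y\in B$, the new $\Phi$ is within $3\ell(x)$ of the old value $\Phi(y\wedge x)$. At $y\in B'$, it is within $3\ell(x')$ of $\Phi(y\vee x')$. So it is within $C\ell(y)$ of $y$ on both sets.

After all these changes, $\|\varphi\|_{L^2(\nu)}\le C\lambda$. With $O(k)$ further cuts, arrange that $\int_I\varphi^2d\nu\le\lambda^2/k$ on every tame interval $I$. Replace $\varphi$ on $I$ by its $\nu$-average. This changes $\Phi$ only inside $I$, by at most $2\lambda\sqrt{\nu(I)/k}\le2\inf_I\ell$.

Let $\mathcal P$ consist of the cut points, including $0$ and $1$, and the tame intervals. Let $E$ be its union. The function $\varphi$ is constant on each member of $\mathcal P$, vanishes outside $E\cap[0,1)$, and has norm at most $C\lambda$. Moreover $|y-\Phi(y)|$ is at most $C\ell(y)$ on $E$ and at most $\delta$ on $[0,1]\setminus E$. Define
$$T=c_0+\int\varphi\,dG_L+\tau,\qquad\tau=\mathbb 1_{\{A=0,\,Z\in E\}}\frac{Z-\Phi(Z)}{K(Z)+\varepsilon^2}+\varphi(Z)\big(\mathbb 1_{\{A=1\}}-\mathbb 1_{\{A=2\}}\big).\tag{4.12}$$
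Under $G$, for every $y\in[0,1]$,
$$\mathbb E[T\mid Y=y]=\Phi(y)+\frac{\mathbb 1_E(y)K(y)}{K(y)+\varepsilon^2}\big(y-\Phi(y)\big)=y+O(\delta),\qquad\mathbb E[\tau^2\mid Y=y]\le C\lambda^2.\tag{4.13}$$

Now take any $(F',G')\in\mathcal C_n$. Given $Y=y$, the variable $\tau$ has a constant value $\tau_i$ on each event indexed by $i=(a,I)$, and is zero elsewhere. Obtain $T^*$ by replacing $\tau$ with zero on the events where $p_i'(y)>2p_i(y)$. On these events $p_i'\le6(p_i'-p_i)^2/(p_i'+p_i)$. So, under $G'$,
$$\mathbb P(T^*\ne T\mid Y=y)\le6H(y),\qquad\operatorname{Var}(T^*\mid Y=y)\le2\sum_i\tau_i^2p_i\le C\lambda^2 .$$
By Cauchy–Schwarz, the conditional mean of $T^*$ under $G'$ differs from that of $T$ under $G$ by
$$\Big|\sum_i\tau_i\big(p_i'\mathbb 1_{\{p_i'\le2p_i\}}-p_i\big)\Big|\le\Big(\sum_i\tau_i^2p_i\Big)^{1/2}\sqrt{3H(y)}\le C\lambda\sqrt{H(y)} .$$

Take $m=\lfloor c/\varepsilon^2\rfloor$ with $c$ small, so that $1\le m\le n/(16D)$. By (4.9), (4.13) and $\delta\ge c\varepsilon$, the pair $(T,m)$ is $C\delta$-accurate for $(F',G')$. It does not depend on $(F',G')$, and this proves (4.11).

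**Sixth step: the least squares fit.**

Condition on the first half, and suppose that $(T,m)$ is $\rho$-accurate for the true pair, with $m\le n/(16D)$. By (3.2) and independent censoring, $T^*=Y+b(Y)+\zeta$, where
$$\mathbb Eb(Y)^2\le4\rho^2,\qquad\mathbb E[\zeta\mid X,Y]=0,\qquad\mathbb E[\zeta^2\mid X,Y]\le m\rho^2 .$$
For $f,g\in\mathcal N$, consider
$$U=(T^*-f(X))^2-(T^*-g(X))^2=(g-f)(X)\big(2T^*-f(X)-g(X)\big).$$
Its mean is within $4\rho\|f-g\|$ of $\|f-\mathcal R\|^2-\|g-\mathcal R\|^2$. Since $m\rho^2\ge1$, we also have $\mathbb EU^2\le Cm\rho^2(\|f-g\|^2+\rho^2)$.

By (3.2) and Chebyshev's inequality, with probability at least $7/8$ a given block has $T=T^*$ throughout and has an average within $C\rho(\|f-g\|+\rho)$ of $\mathbb EU$. There are at least $12D$ blocks. By Hoeffding's inequality, half or more of them fail with probability at most $e^{-3D}$. Hence, with probability at least $1-e^{-D}$, all $f,g\in\mathcal N$ satisfy
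$$\big|\Gamma(f,g)-\|f-\mathcal R\|^2+\|g-\mathcal R\|^2\big|\le\tfrac12\|f-\mathcal R\|^2+\tfrac12\|g-\mathcal R\|^2+C\rho^2 .$$
For every $f\in\mathcal N$, (3.3) gives $\Gamma(\mathcal R_n,f)\le\max_g\Gamma(f,g)$. On this event, therefore,
$$\|\mathcal R_n-\mathcal R\|^2\le6\min_{f\in\mathcal N}\|f-\mathcal R\|^2+C\rho^2.\tag{4.14}$$
When $D>n/16$, this bound holds trivially with $\rho=1$.

It remains to control $\mathcal N$, for which we use two results of [3]. By Theorem 9.4 there, the packing numbers of $\mathbb T\mathcal F_n$ at radius $t\le1$, in $L^2$ of any probability measure, are at most $(C/t)^{C\mathcal V_n}$. Since $D_n\ge\log n$, this gives $D\le CD_n$.

By Theorem 11.2 there, a class $\mathcal G$ bounded by $1$, with empirical $L^2$ covering numbers at most $N(\cdot)$, satisfies
$$\mathbb P\big(\exists g\in\mathcal G:\|g\|>2\|g\|_n+t\big)\le3N(t\sqrt2/24)\,e^{-nt^2/288}.$$
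Apply this to differences of members of $\mathbb T\mathcal F_n$, with $t^2=CD_n/n$. With probability at least $1-n^{-2}$, the set $\mathcal N$ is then a $C\sqrt{D_n/n}$-net of $\mathbb T\mathcal F_n$ in $L^2(\mu)$.

By (2.2), $D_n/n\le C\Omega_G(D_n)^2$. The first step, (4.11) and (4.14) now give the inequality of the theorem. If $K\ge b$, take $\Phi=1/2$ to obtain $\omega_G(\varepsilon)\le\varepsilon/\sqrt b$, and choose $k=\lceil\sqrt{2/b}\,\rceil$. ∎

### 4.2. The exact condition for consistency

We first record the dual form of (2.1).

**Lemma 4.2.** *Let $0<\rho<\omega_G(\varepsilon)$ and $\beta=1+\sqrt K/\varepsilon$. There is a finitely supported signed measure $\sigma$ on $[0,1]$, of total mass zero, such that $u(t)=\sigma((t,1])$ satisfies*
$$\int\beta\,d|\sigma|\le1,\qquad\|u\|_{L^2(\nu)}\le\varepsilon,\qquad\int y\,d\sigma(y)=\int_0^1u(t)\,dt>\rho .$$

**Proof.** The constraints (2.1) have no solution. Each is weakly closed in $(c_0,\varphi)$. The norm constraint and the constraint at $y=0$ define a weakly compact set. So there is already no solution when $y$ is restricted to some finite set.

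In the corresponding Euclidean space, the vectors $(y-\Phi(y))_y$ with $c_0\in\mathbb R$ and $\|\varphi\|_{L^2(\nu)}\le\rho/\varepsilon$ form a closed convex set. It is disjoint from the compact box with half-widths $\rho\beta(y)$. Strict separation gives $\sigma\neq0$ with
$$\inf_{c_0,\varphi}\int(y-\Phi)\,d\sigma>\rho\int\beta\,d|\sigma| .$$
As $c_0$ is free, $\sigma$ has total mass zero, and then $\int\Phi\,d\sigma=\int\varphi u\,d\nu$. Hence
$$\int y\,d\sigma>\rho\Big(\int\beta\,d|\sigma|+\|u\|_{L^2(\nu)}/\varepsilon\Big).$$
Normalize the expression in parentheses to one. ∎

Consider the following condition.

- **(H)** Every nonempty open interval $I\subset(0,1)$ satisfies $\mathbb P([L,R]\cap I\neq\emptyset)>0$.

It follows from the positivity assumption $H_3$ of [8], but it also allows $K\equiv0$.

**Corollary 4.3.** *Suppose that $\mathcal V_n/n\to0$ and $\inf_{f\in\mathcal F_n}\|\mathbb Tf-\mathcal R\|\to0$. Under (H), $\|\mathcal R_n-\mathcal R\|\to0$ almost surely. If (H) fails, no estimator is consistent for all laws of $(X,Y)$, even if $G$ is known.*

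Both conditions on $\mathcal F_n$ are implied by those of [8, Theorem 4.1].

**Proof.** Assume (H), and suppose that $\omega_G(0+)>\rho>0$. Take $\sigma_j,u_j$ from Lemma 4.2 with $\varepsilon_j\to0$. By Helly's theorem, a subsequence of $(u_j)$ converges pointwise to a function $u$ of bounded variation. We have $\int_0^1u\ge\rho$, and $u=0$ holds $\nu$-almost everywhere.

Thus $u>0$ on some nonempty open interval $I\subset(0,1)$, and $\nu(I)=0$. By (H), $\mathbb P(L\le x\le R)>0$ for $x\in I$. On this event,
$$|u_j(x)|\le|u_j(R)|+|\sigma_j|((L,R]).$$
The right side has expectation at most $\|u_j\|_{L^2(\nu)}+\int K\,d|\sigma_j|\le2\varepsilon_j$. So $u(x)=0$, a contradiction.

Hence $\omega_G(0+)=0$. Since $D_n/n\to0$, we get $\limsup_n\Omega_G(D_n)\le1/k$ for every $k$. Theorem 4.1 and the Borel–Cantelli lemma give the first assertion.

If (H) fails on $I$, all constant responses with values in $I$ produce the same observed law. This gives the second assertion. ∎

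### 4.3. The estimator with Turnbull weights

The fourth step also removes uniform positivity for the weighted estimator of [8]. Choose as self-consistent estimator a nonparametric maximum likelihood estimator $\hat F$ based on $n$ observations. The weights are $\hat w_i=\mathbb 1_{\{A_i=0\}}/\hat K(Z_i)$, where
$$\hat K(y)=1-\int_{t<y}\frac{d\hat Q_1(t)}{\hat S(t)}-\int_{t\ge y}\frac{d\hat Q_2(t)}{\hat F(t)} .$$

**Proposition 4.4.** *Suppose that $K(Y)>0$ almost surely, $\mathcal V_n/n\to0$, and $\inf\{\|f-\mathcal R\|:f\in\mathcal F_n,\ 0\le f\le1\}\to0$. If $\hat f_n$ minimizes $\sum_i\hat w_i(Z_i-f(X_i))^2$ over a pointwise separable class $\mathcal F_n$, then $\|\mathbb T\hat f_n-\mathcal R\|\to0$ almost surely.*

**Proof.** Differentiating the likelihood towards a point mass gives $\hat Q_0\{y\}/\hat F\{y\}\le\hat K(y)$ on $[0,1]$, with equality $\hat F$-almost everywhere (compare [12]). In particular, $d\hat Q_2/\hat F$ and $d\hat Q_1/\hat S$ have mass at most one.

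Complete them to laws $\hat G_L$ and $\hat G_R$ by atoms at $-1$ and $1$, respectively. Since $\hat K\ge0$, their quantile coupling $\hat G$ has $L\le R$. The pair $(\hat F,\hat G)$ has observed law $(\hat Q_a)$, so it belongs to $\mathcal C_n$.

Take $k=\lceil n^{1/3}\rceil$ and $\varepsilon^2=2k\log^2n/n$. The quantiles of $\nu$ cut $[0,1]$ into $O(k)$ points and tame intervals. The first step, Borel–Cantelli and the terms $a=0$ in (4.9) give $\int|\hat K-K|\,d\hat F\to0$ almost surely.

Fix $b>0$ and put $w_i=\mathbb 1_{\{A_i=0,\,K(Z_i)\ge b\}}/K(Z_i)$. Then
$$\frac1n\sum_{K(Z_i)\ge b}|\hat w_i-w_i|\le\frac1b\int|\hat K-K|\,d\hat F\to0 .$$
Also $n^{-1}\sum\hat w_i\le1$ and $n^{-1}\sum w_i\to\mathbb P(K(Y)\ge b)$. Hence $\limsup n^{-1}\sum|\hat w_i-w_i|\le\mathbb P(K(Y)<b)$.

The weights $w_i$ are bounded. By the uniform law of large numbers for VC dimension $o(n)$ [3, Theorems 9.1 and 9.4],
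$$\sup_{f\in\mathbb T\mathcal F_n}\Big|\frac1n\sum_i w_i(Z_i-f(X_i))^2-\mathbb E\big[(Y-f(X))^2\mathbb 1_{\{K(Y)\ge b\}}\big]\Big|\to0\quad\text{a.s.}$$
Letting $b\downarrow0$ shows that $n^{-1}\sum\hat w_i(Z_i-f(X_i))^2-\mathbb E(Y-f(X))^2$ tends to zero uniformly over $\mathbb T\mathcal F_n$. Truncation does not increase the criterion. So $\|\mathbb T\hat f_n-\mathcal R\|^2$ is at most twice this uniform error plus the squared approximation error. ∎

## 5. Optimality Study

Let $\mathcal H$ be the class of functions $[0,1]^d\to[0,1]$ with Hölder norm of order $s>0$ at most $2$. Constants may now depend on $s$ and $d$, but not on $G$.

The *maximal risk* of an estimator $\tilde{\mathcal R}$ at $G$ is the supremum of $\mathbb E\|\tilde{\mathcal R}-\mathcal R\|^2$ over all laws on $[0,1]^d\times[0,1]$ with $\mathcal R\in\mathcal H$. Let $\mathfrak M_n(G)$ be its infimum over all estimators, including those that use $G$.

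### 5.1. Known Censoring Law

By (2.2), there is a unique $\delta_n=\delta_n(G)\in(0,1/2]$ such that
$$\delta_n=\omega_G\big((n\delta_n^{d/s})^{-1/2}\big),$$
and it satisfies $\delta_n^2\ge c/n$.

**Theorem 5.1.** *For every $G$ and every $n\ge3$, $\ c\,\delta_n^2\le\mathfrak M_n(G)\le C\delta_n^2$.*

**Proof.** *Upper bound.* For $\delta\le1$, the class $\mathcal H$ has a sup-norm $\delta$-net $\mathcal N_\delta$ with $\log|\mathcal N_\delta|\le D_\delta:=C\delta^{-d/s}$ [20, Theorem 2.7.1]. Take $\delta=\delta_n$ and $\varepsilon^2=D_\delta/n$, so that $\omega_G(\varepsilon)\le C\delta$. As before, we may assume that $\varepsilon$ is small.

Use (4.12) with $E=[0,1]$ and $\Phi$ taken directly from (2.1). By (4.13), the pair $(T,\lfloor n/(16D_\delta)\rfloor)$ is $C\delta$-accurate, with $T^*=T$. By (4.14), the risk is at most $C\delta^2+e^{-D_\delta}\le C\delta^2$.

*Lower bound.* Put $\delta=\delta_n$ and $\varepsilon^2=1/(n\delta^{d/s})$. Apply Lemma 4.2 with $\rho=\delta/2$, and scale $\sigma$ down so that $\int y\,d\sigma=\delta/2$. Choose a probability measure $\pi\ge\beta|\sigma|$ on $[0,1]$. Let $F_0$ be $\pi/2$ plus masses $1/4$ at $0$ and at $1$.

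For $|\theta|\le1$, $F_\theta=F_0+\theta\sigma/2$ is a probability measure, whose mean exceeds that of $F_0$ by $\theta\delta/4$. We have $K\le\varepsilon^2\beta^2$, and $1/4\le F_0\le3/4$ on $[0,1)$. The $\chi^2$ divergence of the law of $(Z,A)$ under $F_\theta$ from its law under $F_0$ is therefore
$$\frac{\theta^2}4\Big(\sum_y\frac{K(y)\sigma\{y\}^2}{F_0\{y\}}+\int\frac{u^2\,dG_R}{1-F_0}+\int\frac{u^2\,dG_L}{F_0}\Big)\le\frac32\theta^2\varepsilon^2 .$$

Let $X$ be uniform, and divide $[0,1]^d$ into $M^d$ equal cubes, where $M=\lceil\delta^{-1/s}\rceil$. Inside the $j$th cube place a rescaled copy $\psi_j$ of a fixed smooth bump with values in $[0,1]$. For $z\in\{0,1\}^{M^d}$, give $Y$ the conditional law $F_{\theta(X)}$, with $\theta=c\sum_jz_j\psi_j$.

For small $c$, all the regression functions belong to $\mathcal H$. Changing one coordinate changes $\mathcal R$ by squared norm of order $\delta^2M^{-d}$. The Kullback–Leibler divergence of the sample with $z_j=1$ from the sample with $z_j=0$ is at most $3c^2nM^{-d}\varepsilon^2\le3c^2$. Assouad's lemma [18, Theorem 2.12] gives a risk of order at least $\delta^2$. ∎

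### 5.2. Unknown Censoring Law

**Theorem 5.2.**

*(a) There is an estimator, not depending on $G$, with the following properties.*

- *If $s\le d$, its maximal risk is at most $C(\log n)^2\,\mathfrak M_n(G)$ for all $G$ and all $n\ge3$.*
- *If $s<d$ and $\omega_G(\varepsilon)$ is bounded by a positive power of $\varepsilon$ near zero, its maximal risk is at most $C\,\mathfrak M_n(G)$ for $n\ge n_0(G,s,d)$. The same holds for every $s$ if $\inf_{[0,1]}K>0$.*

*(b) Let $\alpha>0$. For all large $n$, every estimator not depending on $G$ has maximal risk at least $c_\alpha n^{-2/3-2\alpha}$ at some $G$ with $\mathfrak M_n(G)\le Cn^{-2s/(2s+d)}$.*

Since $2s/(2s+d)>2/3$ exactly when $s>d$, adaptation uniformly over all censoring laws is possible up to logarithms **if and only if $s\le d$**.

**Proof.** (a) Choose $\hat\delta\in\{1/n,\dots,1\}$ minimizing $\delta+\hat\rho(D_\delta)$. Apply (3.3) with $\mathcal N_{\hat\delta}$ and $D_{\hat\delta}$. This choice uses only the first half, and $e^{-D_{\hat\delta}}\le C\hat\delta^2$. Compare $\hat\delta$ with $\delta_n$ rounded up to the grid. The first step, (4.11) and (4.14) bound the risk by
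$$C\big(\delta_n+\Omega_G(\delta_n^{-d/s})\big)^2.$$

If $s\le d$, take $k=\lceil1/\delta_n\rceil\le2\delta_n^{-d/s}$. Then $h_G(k)\le\delta_n$, and (2.2) gives $\Omega_G(\delta_n^{-d/s})\le C\delta_n\log n$.

In the other two cases, $\delta_n$ is bounded by a negative power of $n$. Use the same $k$ when $s<d$, and a fixed $k$ with $h_G(k)=0$ when $\inf K>0$. Eventually $k\log^2n\le\delta_n^{-d/s}$, so $\Omega_G(\delta_n^{-d/s})\le C\delta_n$. Theorem 5.1 completes the proof of (a).

(b) Let $k=\lceil n^{1/3+\alpha}\rceil\ge4$, $h=1/k$ and $t_j=jh$. For $\theta\in[1,2]^k$, define a model as follows.

- The covariate is uniform and independent of $Y$.
- For each $j$, the law of $Y$ has mass $h/\theta_j$ at $t_j$ and mass $h(1-1/\theta_j)$ at $t_j-h/2$.
- To draw $(L,R)$, choose a uniform label $j\in\{1,\dots,k\}$. Take $(t_{j-1},t_j)$ with probability $\theta_jh$. Otherwise take $(t_{j-1},t_{j-1})$ or $(t_j,t_j)$ with equal probabilities.

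Here $K\ge h^2$ on $(0,1]$, and $\nu\{t_j\}=2h$ for $0<j<k$. Take $c_0=0$, with $\varphi=1/2$ at these points and zero elsewhere. Then $\Phi=t_{j-1}$ on $(t_{j-1},t_j]$, which shows that $\omega_G(\varepsilon)\le\varepsilon$. By Theorem 5.1, $\mathfrak M_n(G)\le Cn^{-2s/(2s+d)}$.

Reveal the labels, which can only help the estimator. Given label $j$, the law of $(Z,A)$ is as follows.

| $(Z,A)$ | Probability |
|---|---|
| $(t_j,0)$ | $h^2$ |
| $(t_j-h/2,0)$ | $(\theta_j-1)h^2$ |
| $(t_{j-1},1)$ | $(1-t_{j-1})(1-\theta_jh)/2$ |
| $(t_j,1)$ | $(1-t_j)(1+\theta_jh)/2$ |
| $(t_{j-1},2)$ | $t_{j-1}(1+\theta_jh)/2$ |
| $(t_j,2)$ | $t_j(1-\theta_jh)/2$ |

Its density with respect to the case $\theta_j=2$ is $1+(\theta_j-2)\chi_j$. Under that reference law, $\mathbb E\chi_j=0$ and $\mathbb E\chi_j^2\le h^2+h^2/(1-2h)^2\le5h^2$.

Fix an integer $M$ with $3\alpha M/2>1/3+\alpha$. For $0\le i\le M$, give the point $1+i/M$ mass $2^{1-M}\binom Mi$. Even and odd $i$ define two probability measures $\Pi_+$ and $\Pi_-$. Their moments of order less than $M$ agree. Their integrals of $1/\theta$ differ, because the $M$th finite difference of $1/\theta$ is nonzero. Draw the $\theta_j$ independently, either all from $\Pi_+$ or all from $\Pi_-$.

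Condition on the labels, and let $N_j$ count label $j$. Both mixture laws are products over $j$. Expand the likelihood for label $j$ in products of values of $\chi_j$ at distinct observations. These products are orthogonal, and the terms of degree less than $M$ agree under the two priors. The squared $L^2$ distance between the two mixed densities is therefore at most
$$\sum_{r\ge M}\binom{N_j}r(5h^2)^r .$$
We have $\mathbb E\binom{N_j}r\le(2nh)^r/r!$. By Jensen's inequality and subadditivity over $j$, the total variation distance between the two mixtures is at most $Ck(10nh^3)^{M/2}$. This tends to zero.

The regression function is constant, with value
$$\mathbb EY=\frac12+\frac{h^2}2\sum_j\frac1{\theta_j}.$$
Its two prior means differ by $c_Mh$ with $c_M>0$, and its prior standard deviations are at most $h^{3/2}$. Given an estimator $\tilde{\mathcal R}$, choose the prior whose mean is nearer to $\int\tilde{\mathcal R}\,d\mu$. This test has average error probability $1/2-o(1)$. Thus $\|\tilde{\mathcal R}-\mathcal R\|\ge c_Mh/4$ with average probability at least $1/2-o(1)$, and the Bayes risk is at least $c_\alpha h^2$. ∎

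### 5.3. Comparison of Censoring Laws

The following table evaluates the rate in three cases. Here constants may depend on $G$.

| Censoring law | Order of $\omega_G(\varepsilon)$ as $\varepsilon\to0$ | Order of $\mathfrak M_n(G)$ |
|---|---|---|
| $\inf_{[0,1]}K>0$, as in [8] | $\varepsilon$ | $n^{-2s/(2s+d)}$ |
| $\nu$ has a density $q$ with $\int_0^11/q<\infty$, and $K$ is arbitrary | $\varepsilon$ | $n^{-2s/(2s+d)}$ |
| $\nu$ has a density $q\asymp\lvert y-y_0\rvert^{p-1}$, with $p>2$, $0<y_0<1$ and $K(y_0)=0$ | $\varepsilon^{2/p}$ | $n^{-2s/(ps+d)}$ |

The first two rows follow from (2.2) and the choices $\Phi=1/2$ and $\varphi=1/q$. For the third, put $r=\varepsilon^{2/p}$. The choice $\varphi=\mathbb 1_{\{|y-y_0|>r\}}/q$ gives $\omega_G(\varepsilon)\le Cr$. Conversely, $K(y_0+r)\le\nu([y_0,y_0+r))\le C\varepsilon^2$, so (2.1) at $y_0$ and $y_0+r$ forces $r\le C\rho$.

The second row includes laws with $L=R$. For these, every weight in [8] vanishes, yet the minimax rate is the same as with complete data.

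## 6. Conclusion

For a bounded response under independent double censoring, condition (H) decides whether consistent regression is possible, and $\omega_G$ determines the minimax rate. Not knowing the censoring law costs at most logarithmic factors when $s\le d$, and can cost a power of $n$ when $s>d$.

The synthetic response is defined by an optimization over a confidence set, and no efficient algorithm for it is claimed. The best logarithmic factors, and the best adaptive rate for each individual censoring law when $s>d$, are not determined here.
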